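\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\hphi}{\hat\varphi}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\sinc}{sinc}

\title{Repeated rotation by local interpolation is never stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotating an image by interpolation is a linear map whose operator norm can exceed one. We ask whether this excess accumulates when rotations are repeated, and show that it does for every local interpolation kernel that reproduces constants: the largest norm of a product of $N$ rotations grows at least like a power of $N$. It is of exact order $N$ for nearest neighbor interpolation and at most of order $N$ for splines of odd degree. For Keys' cubic convolution and for splines of positive even degree it grows exponentially, although these kernels are non-expansive under translations. For them, even the powers of a single rotation are unbounded for a residual set of angles. We also construct non-interpolating kernels of arbitrarily high accuracy for which all products have norm at most $1+\varepsilon$.
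\end{abstract}

\section{Introduction}

We study the operator norms of products of discretized rotations. The usual way to rotate an image $f\in\ell^2(\ZZ^2)$ is to interpolate it with a kernel $\varphi$ and to sample the result on the rotated grid,
\begin{equation}\label{eq:A}
 (A_\alpha f)(n)\coloneqq\sum_{k\in\ZZ^2}f(k)\,\varphi(R_\alpha n-k),\qquad n\in\ZZ^2,
\end{equation}
where $R_\alpha$ is the rotation by the angle $\alpha$. Any product of exact rotations has norm one. For the discretized maps we define
\[
 G(N)\coloneqq\sup\bigl\{\norm{A_{\alpha_j}\cdots A_{\alpha_1}}\;:\;0\le j\le N,\ \alpha_1,\dots,\alpha_j\in\RR\bigr\}
\]
and call $\varphi$ \emph{stable} if $G$ is bounded. Equivalently, all $A_\alpha$ are non-expansive in a common equivalent norm~\cite{RS}. Is there a stable interpolation kernel, and how fast does $G$ grow for the kernels in everyday use?

\subsection{Motivation}

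The question comes from an example of Bresch, Lorenz, Schneppe and Winkler \cite[Section~1.1]{BLSW}, who applied their adjoint-free method for operator norms to the rotation routine of \texttt{scipy}. They found norms of about $1.17$ for cubic splines at $45^\circ$ and $1.4142$ for nearest neighbor interpolation. For cubic splines, the power iteration for $A_{-\alpha}A_\alpha$ returned almost exactly $1$.

\paragraph{Two readings of one example.}
The value $1.17$ allows $N$ rotations to amplify an image by $1.17^N$. The value $1$ suggests that the excess is a one-time effect that a better norm would remove. For cubic splines neither reading is correct: the growth is unbounded but polynomial. For quadratic splines, one option away in the same routine, it is exponential.

\paragraph{Transport equations.}
A product of the maps \eqref{eq:A} is also the semi-Lagrangian scheme for solid body rotation with exact characteristics and time steps $\alpha_j$. Thus we are asking about the long-time stability of this scheme in a standard test problem.

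\subsection{Related work}

Repeated rotation is a common experimental benchmark for interpolation kernels, see~\cite{TBU}. If rotations are replaced by translations, the operators are convolutions and stability is decided by the von Neumann condition. Splines of every degree satisfy it~\cite{dB}. Ferretti~\cite{F} and Ferretti and Mehrenberger~\cite{FM} prove stability of semi-Lagrangian schemes with Lagrange and spline interpolation of odd degree by identifying them with Lagrange--Galerkin schemes. For variable speed, stability there refers to a bounded time interval. Their approach rests on $\hphi\ge0$, and our upper bound uses the same property. Galerkin projections and factorizations of a rotation into three shears~\cite{UTY} are not of the form \eqref{eq:A} with one fixed kernel, and our lower bounds do not apply to them.

The closest results on products of rotations concern nearest neighbor interpolation. Vladimirov~\cite{V} studies the statistics of rounded-off linear maps, including the frequencies of points with several preimages. Guih\'eneuf~\cite{Gui} proves that the density of surviving pixels tends to zero along a generic sequence of rotations. Since the squared norm is the largest number of copies of one pixel, this implies that $G$ is unbounded for this particular kernel, without a rate. We know of no earlier growth rate, and of no proof of instability for a continuous kernel that satisfies the von Neumann condition.

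We borrow several ideas. Equidistribution of grid offsets is used in \cite{Gui,V}. The fact that the Fourier transform of a compactly supported function cannot vanish on all lattice circles comes from the Steinhaus tiling problem \cite{Beck,KW}. Multiplying small gains over lacunary scales is the idea of Riesz products, and our use of it is reminiscent of the singular diffusions in~\cite{FK}. The exponential growth is an instance of parametric resonance.

\subsection{Contribution}

Two integers govern the answer. The \emph{aliasing order} $p$, also known as the Strang--Fix order, is the smallest order of vanishing of $\hphi$ at a point of $\ZZ^2\setminus\{0\}$. The \emph{damping order} $r$ is the order of vanishing of $1-\abs{\hphi}^2$ at the origin. It is even, and interpolation forces $r\ge p$. For local kernels (Assumption~\ref{ass}) we prove the following.
\begin{itemize}
\item If $r\ge p$, then $G(N)\ge cN^\gamma$ for some $\gamma>0$. Hence no local interpolation kernel is stable (Theorem~\ref{thm:poly}).
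\item If $r>p\ge2$, then $G$ grows exponentially. This covers every local interpolation kernel of odd order $p\ge3$ (Theorem~\ref{thm:exp}).
\item For splines of odd degree $G(N)\le CN$, and for nearest neighbor interpolation $cN\le G(N)\le CN$ (Theorems~\ref{thm:upper} and~\ref{thm:nn}).
\item For Keys' kernel and splines of positive even degree, $\sup_N\norm{A_\alpha^N}=\infty$ for a residual set of angles (Theorem~\ref{thm:single}).
\item The threshold $r\ge p$ is sharp: for every even $r\geq2$ and every $p>r$ there is a compactly supported kernel with these orders and $G\le1+\varepsilon$ (Theorem~\ref{thm:stable}).
\end{itemize}

\subsection{Notation}

We write $e(t)=\exp(2\pi it)$, $e_\xi(x)=e(\xi\cdot x)$, $\hat F(\xi)=\int Fe_{-\xi}$, $\sinc t=\sin(\pi t)/(\pi t)$, $\tau_yF=F(\cdot+y)$ and $[\xi]=\min\{1,\abs\xi\}$. The mean square norm of a trigonometric polynomial $F=\sum u_\xi e_\xi$ with arbitrary frequencies is $\norm F_{\mathrm m}=(\sum\abs{u_\xi}^2)^{1/2}$. The positive constants $c,C$ depend only on the kernel and may change from line to line.

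\section{Norms of products of rotations}

The following class contains the usual compactly supported kernels as well as the cardinal splines, which need a prefilter.

\begin{assumption}[Local kernels]\label{ass}
We have $\varphi=\sum_{k\in\ZZ^2}d_k\psi(\cdot-k)$, where $\psi$ is a real, bounded, compactly supported Borel function that is continuous almost everywhere, the $d_k$ are real and decay exponentially, and $\sum_kd_ke_{-k}$ has no zero in $\RR^2$. Moreover, $\sum_k\varphi(x-k)=1$ for all $x$.
\end{assumption}

This is assumed throughout. Then $\hphi$ is real analytic, tends to zero at infinity and satisfies $\hphi(m)=\delta_{m,0}$ on $\ZZ^2$, so $p$ and $r$ are finite and positive. Also, there are $\mu>0$ and $M>1$ such that
\begin{equation}\label{eq:decay}
 \sum_{k\in\ZZ^2}\abs{\varphi(gk)}\exp(\mu\abs{gk})\le M\qquad\text{for every rigid motion }g.
\end{equation}
By the Schur test $\norm{A_\alpha}\le M$. Since $G$ is nondecreasing and submultiplicative, exponential growth along a subsequence implies $G(N)\ge\lambda^N$ for some $\lambda>1$ and all $N$.

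We call $\varphi$ \emph{interpolating} if it is continuous at each $k\in\ZZ^2$ and $\varphi(k)=\delta_{k,0}$. We will use the function
\[
 Z(t,\xi)\coloneqq\sum_k\varphi(t-k)\,e(-\xi\cdot(t-k)),
\]
which is $\ZZ^2$-periodic in $t$ with Fourier coefficients $\hphi(\xi+m)$.

\begin{lemma}\label{lem:orders}
If $\varphi$ is interpolating, then $\hphi(\xi)=1+\bigO(\abs\xi^p)$. Hence $r\ge p$, and $r>p$ if $p$ is odd.
\end{lemma}
\begin{proof}
For a multi-index $\abs\gamma<p$, all Fourier coefficients of $\partial_\xi^\gamma Z(\cdot,0)$ with $m\ne0$ vanish. So this function equals $\partial^\gamma\hphi(0)$ almost everywhere. It is continuous at $t=0$, and $Z(0,\cdot)=1$. Finally, $r$ is even because $\abs\hphi^2$ is an even function.
\end{proof}

The lower bounds follow a common plan.
\begin{enumerate}
\item Far from the center, rotated grids are shifted against each other in every possible way. We may therefore choose these offsets freely.
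\item Averaging over suitable random offsets removes all aliasing terms except for one pair.
\item For four suitable grids, this pair shifts frequencies by an arbitrarily small amount $h$. At frequencies of size $h$ it has strength $h^p$ and competes with a damping of strength $h^r$.
\end{enumerate}

\subsection{Details of the construction}

A \emph{grid} $\Gamma=(R,s)$ consists of a rotation $R$ and an offset $s\in\RR^2$. Sampling and reconstruction are
\[
 \Sigma_\Gamma F(k)=F(R(k+s)),\qquad I_\Gamma f(x)=\sum_kf(k)\varphi(R^{-1}x-s-k).
\]
The operator $P_\Gamma\coloneqq I_\Gamma\Sigma_\Gamma$ depends on $s$ only modulo $\ZZ^2$.

\begin{lemma}\label{lem:offsets}
Fix rotations $R_0,\dots,R_N$ and let $\Gamma_j=(R_j,s_j)$. For almost all offsets,
\[
 \norm{\Sigma_{\Gamma_N}P_{\Gamma_{N-1}}\cdots P_{\Gamma_1}I_{\Gamma_0}}\le G(N).
\]
If $R_j=R_0R_\alpha^j$ and $\exp(i\alpha)$ is transcendental, $G(N)$ can be replaced by $\norm{A_\alpha^N}$.
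\end{lemma}
\begin{proof}
The operator is the product of the $N$ matrices with entries
\begin{equation}\label{eq:entries}
 \varphi\bigl(R_{j-1}^{-1}R_j(n+s_j)-s_{j-1}-k\bigr).
\end{equation}
Suppose that the grids have a point $x$ in common, that is, $s_j\equiv R_j^{-1}x$ modulo $\ZZ^2$. After shifting indices we may assume $s_j=R_j^{-1}x$. Then \eqref{eq:entries} equals $\varphi(R_{j-1}^{-1}R_jn-k)$ and the bound holds.

Tuples of grids with a common point are dense among all tuples. Indeed, for $x=(L,0)$ and large $L$, each arc $\{R^{-1}x:\norm{R-R_j}<\varepsilon\}$ is $\varepsilon$-dense modulo $\ZZ^2$. To see this, fix a tangent direction of the arc with irrational slope. A long segment in this direction is $\varepsilon/2$-dense, and for large $L$ a translate of it lies within $\varepsilon/2$ of the arc.

In the transcendental case the rotations need not be perturbed. We have $\sum_j\exp(ij\alpha)m_j\ne0$ for Gaussian integers $m_j$ that are not all zero. By Kronecker's theorem, $x\mapsto(R_j^{-1}x)_j$ has dense range in $(\RR^2/\ZZ^2)^{N+1}$.

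For almost all offsets, every argument in \eqref{eq:entries} is a continuity point of $\varphi$. The approximating matrices then converge entrywise. By the exponential decay of $\varphi$ they converge strongly, and so do their products. Norm bounds pass to strong limits.
\end{proof}

An \emph{$N$-step average} is an operator
\[
 T=\tau_y\,\EE\bigl[P_{\Gamma_N}\cdots P_{\Gamma_1}\bigr]
\]
on bounded Borel functions, where $y$ is fixed and the grids are random. We require that, given the rotations, the offsets have a joint density and $s_1$ is uniform on $\RR^2/\ZZ^2$. Since $\tau_yP_{(R,s)}=P_{(R,s-R^{-1}y)}\tau_y$, a product of averages is an average, and the numbers of steps add. Convex combinations of $N$-step averages with $y=0$ are $N$-step averages.

\begin{lemma}\label{lem:average}
There is $C_0\ge1$ such that every $N$-step average $T$ satisfies
\[
 \norm{TF}_2\le C_0G(N)\norm F_2\qquad\text{for bounded }F\in L^2(\RR^2).
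\]
If $F$ and $TF$ are trigonometric polynomials, the same holds for $\norm\cdot_{\mathrm m}$. If the rotations are as in the second part of Lemma~\ref{lem:offsets}, $G(N)$ can be replaced by $\norm{A_\alpha^{N-1}}$.
\end{lemma}
\begin{proof}
We have $\EE\norm{\Sigma_{\Gamma_1}F}^2=\norm F_2^2$, and $I_\Gamma\colon\ell^2\to L^2$ is uniformly bounded by the Schur test. So Lemma~\ref{lem:offsets} and Minkowski's inequality give the $L^2$ bound. For a trigonometric polynomial, apply it to the restriction $F_L$ of $F$ to the disk of radius $L$. By \eqref{eq:decay}, $TF_L-TF\to0$ uniformly on the disk of radius $L-\sqrt L$. Now divide by $\sqrt\pi L$ and let $L\to\infty$.
\end{proof}

Averages can be computed exactly. For $m\in\ZZ^2$ put
\[
 K_{R,m}F(x)\coloneqq\int_{[0,1)^2}e(m\cdot s)P_{(R,s)}F(x)\dd s=\int_{\RR^2}e(m\cdot y)F(Ry)\varphi(R^{-1}x-y)\dd y.
\]
Then
\begin{equation}\label{eq:K}
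 K_{R,m}e_\xi=\hphi(R^{-1}\xi+m)\,e_{\xi+Rm}.
\end{equation}
In particular, two grids with rotations $R$ and $-R$ and independent uniform offsets give the Fourier multiplier $\abs{\hphi(R^{-1}\xi)}^2$. If $R$ is uniformly random as well, we get
\[
 \Phi(\xi)\coloneqq\frac1{2\pi}\int_0^{2\pi}\abs{\hphi(R_\alpha\xi)}^2\dd\alpha.
\]

\begin{lemma}\label{lem:damping}
Either $G$ grows exponentially, or
\begin{equation}\label{eq:damping}
 \abs{\hphi(\xi)}\le1\quad\text{and}\quad1-\Phi(\xi)\ge c[\xi]^r\qquad\text{for all }\xi.
\end{equation}
\end{lemma}
\begin{proof}
Suppose $\sum_m\abs{\hphi(\xi+m)}^2>1$ for some $\xi$. By Parseval's identity, $\abs{Z(t,\xi)}\ge\lambda>1$ for $t$ in a set of positive measure. If all $R_j$ are equal, \eqref{eq:entries} is a convolution whose continuous symbol has modulus $\abs{Z(s_j-s_{j-1},\cdot)}$. So Lemma~\ref{lem:offsets} gives $G(N)\ge\lambda^N$.

Otherwise $\abs\hphi\le1$. The leading Taylor term of $1-\abs\hphi^2$ at $0$ is then a nonnegative, nonzero form of degree $r$, which gives \eqref{eq:damping} near $0$. Also $\Phi\to0$ at infinity. If $\Phi(\xi)=1$ for some $\xi\ne0$, then $\abs\hphi=1$ on the circle of radius $\abs\xi$, and so $\hphi(\cdot+m)=0$ on this circle for all $m\ne0$. This contradicts Lemma~\ref{lem:circles}(ii).
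\end{proof}

Next comes the main construction. Two nearly aligned grids produce a moir\'e pattern, and we let two such patterns beat against each other.

\begin{proposition}\label{prop:beat}
Assume \eqref{eq:damping}. There are a unit vector $\omega$ and numbers $\sigma\in\CC\setminus\{0\}$ and $\nu>0$ with the following property. For all small $h\ge0$ and all complex $\abs z\le1/2$ there is a $10$-step average $T_{h,z}$, with $y=0$, such that
\begin{equation}\label{eq:beat}
 T_{h,z}e_\xi=D_h(\xi)e_\xi+zS_h(\xi)e_{\xi+h\omega}+\overline{zS_h(-\xi)}\,e_{\xi-h\omega}.
\end{equation}
Here $D_h\ge0$ and $S_h$ are smooth and satisfy, uniformly in $h$,
\begin{gather}
 c[\xi]^r\le1-D_h(\xi)\le C[\xi]^r,\qquad\abs{S_h(\xi)}\le C[\xi]^p,\label{eq:global}\\
 1-D_h(t\omega)=\nu t^r\bigl(1+\bigO(\abs t+h)\bigr),\qquad S_h(t\omega)=\sigma t^p\bigl(1+\bigO(\abs t+h)\bigr).\label{eq:local}
\end{gather}
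\end{proposition}
\begin{proof}
Choose $a\in\ZZ^2\setminus\{0\}$ with $\hphi(a+\xi)=H(\xi)+\bigO(\abs\xi^{p+1})$, where $H$ is a nonzero form of degree $p$. By Lemma~\ref{lem:circles}(i), choose $b\in\ZZ^2\setminus\{0\}$ such that $\hphi$ has only finitely many zeros on the circle of radius $\abs b$. Fix a small vector $\zeta\ne0$ and rotations with
\[
 R_1a+R_2a=\zeta,\qquad R_3b+R_4b=h\omega-\zeta.
\]
We choose $R_1,R_2$ first, then $\omega$ with $H(R_1^{-1}\omega)\ne0$, and then $R_3,R_4$ as smooth functions of $h$. This is possible because a vector $v$ with $0<\abs v<2\ell$ is the sum of two vectors of length $\ell$ that depend smoothly on $v$.

Give the four offsets the probability density
\[
 1+2\operatorname{Re}\bigl(z\,e(a\cdot s_1+a\cdot s_2+b\cdot s_3+b\cdot s_4)\bigr),
\]
under which $s_1$ is uniform. By \eqref{eq:K} and since $\varphi$ is real, the resulting average has the form \eqref{eq:beat}, with $\prod_{j=1}^4\hphi(R_j^{-1}\xi)$ in place of $D_h$ and
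\[
 W_h(\xi)=\hphi(a+R_1^{-1}\xi)\,\hphi\bigl(R_2^{-1}(\xi+\zeta)\bigr)\,\hphi\bigl(b+R_3^{-1}(\xi+\zeta)\bigr)\,\hphi\bigl(R_4^{-1}(\xi+h\omega)\bigr)
\]
in place of $S_h$. Consider these factors at $\xi=0$, $h=0$. The second is close to $1$ and the fourth equals $1$. The argument of the third is $b+R_3^{-1}\zeta=-R_3^{-1}R_4b$. It lies on the circle of radius $\abs b$, at distance $\abs\zeta$ from $b$, so it is not a zero of $\hphi$ if $\zeta$ is small enough. Hence $W_h$ has the properties claimed for $S_h$.

Now append six grids with independent uniform offsets: four with the rotations $-R_j$, and two that produce $\Phi$. They contribute the multiplier $U_h(\xi)=\Phi(\xi)\prod_j\overline{\hphi(R_j^{-1}\xi)}$, which satisfies $U_h(0)=1$ and $U_h(-\xi)=\overline{U_h(\xi)}$. We obtain \eqref{eq:beat} with
\[
 D_h(\xi)=\Phi(\xi)\prod_{j=1}^4\abs{\hphi(R_j^{-1}\xi)}^2,\qquad S_h(\xi)=U_h(\xi+h\omega)W_h(\xi).
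\]
The estimates follow from \eqref{eq:damping} and Taylor's theorem.
\end{proof}

For real $t$ we abbreviate $e_{t\omega}$, $D_h(t\omega)$ and $S_h(t\omega)$ by $e_t$, $D_h(t)$ and $S_h(t)$.

\subsection{Instability of interpolation}

We first obtain a fixed gain from a single scale $h$, and then multiply the gains of many scales.

\begin{lemma}\label{lem:gain}
Assume \eqref{eq:damping} and $r\ge p$. There are $\kappa,\theta,\eta\in(0,1/2]$ such that the following holds for all small $h>0$. Let $n=\lceil h^{-r}\rceil$, $z=\kappa h^{r-p}$ and $B_h=T_{h,z}^n$, and let $\rho_j^h(t)$ be the coefficient of $e_t$ in $B_he_{t+jh}$. Then
\[
 \abs{\rho_0^h(t)}^2+\abs{\rho_1^h(t)}^2\ge1+\eta\qquad\text{for }0\le t\le\theta h.
\]
\end{lemma}
\begin{proof}
Expand $B_h$ by \eqref{eq:beat} into paths of length $n$ on $t+h\ZZ$. At a site $u$ a path either waits, with weight $D_h(u)\in[0,1]$, or jumps. The two possible jumps have total absolute weight at most $C\kappa h^{r-p}[u]^p$. Constants in this proof do not depend on $\kappa$ or $\theta$.

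If $u\ne t$, then $\abs u\ge h/2$, so by \eqref{eq:global} the jump weight is at most $C\kappa(1-D_h(u))$. Summing the geometric series, all ways of waiting at $u$ and then jumping have total absolute weight at most $C_1\kappa$. At $u=t$ there are at most $n$ waiting times, and the corresponding total is at most $nC\kappa h^r\theta^p\le C_1\kappa\theta$, after enlarging $C_1$. Thus the paths from a given site with exactly $i$ jumps weigh at most $(C_1\kappa)^i$, and at most $\theta(C_1\kappa)^i$ if they start at $t$ and $i\geq1$. Let $C_1\kappa\le1/2$. Then
\[
 \abs{\rho_0^h(t)}\ge D_h(t)^n-\theta\ge1-C\theta.
\]
The paths from $t+h$ to $t$ with one jump contribute
\[
 \overline{zS_h(-t-h)}\sum_{i=0}^{n-1}D_h(t+h)^iD_h(t)^{n-1-i}.
\]
By \eqref{eq:global} every summand is at least $c$, and by \eqref{eq:local} the prefactor has modulus at least $c\kappa h^r$. Hence $\abs{\rho_1^h(t)}\ge c_1\kappa-2(C_1\kappa)^2$ with a constant $c_1>0$. Fix $\kappa$ so small that this is positive, and then choose $\theta$ small enough.
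\end{proof}

\begin{theorem}\label{thm:poly}
If $r\ge p$, and in particular if $\varphi$ is interpolating, then $G(N)\ge cN^\gamma$ for some $\gamma>0$ and all $N$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:damping} we may assume \eqref{eq:damping}. Fix a small $h_0$ and choose rationally independent numbers $h_1,\dots,h_J$ with
\[
 \tfrac12h_0(\theta/4)^\ell\le h_\ell\le h_0(\theta/4)^\ell.
\]
Then $\sum_{i>\ell}h_i\le\theta h_\ell$. The average $B=B_{h_J}\cdots B_{h_1}$ has $N_J\le C(4/\theta)^{rJ}$ steps.

For $\epsilon\in\{0,1\}^J$ let $t_\epsilon=\sum_\ell\epsilon_\ell h_\ell$, and let $u_\epsilon$ be the coefficient of $e_0$ in $Be_{t_\epsilon}$. The factor $B_{h_\ell}$ shifts frequencies by multiples of $h_\ell$. By rational independence, a path from $t_\epsilon$ to $0$ must be shifted by exactly $-\epsilon_\ell h_\ell$ in this factor. Therefore
\[
 u_\epsilon=\prod_{\ell=1}^J\rho^{h_\ell}_{\epsilon_\ell}\Bigl(\sum_{i>\ell}\epsilon_ih_i\Bigr).
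\]
Summing over $\epsilon_1$, then over $\epsilon_2$, and so on, Lemma~\ref{lem:gain} gives $\sum_\epsilon\abs{u_\epsilon}^2\ge(1+\eta)^J$. For $F=\sum_\epsilon\overline{u_\epsilon}\,e_{t_\epsilon}$, the coefficient of $e_0$ in $BF$ is $\norm F_{\mathrm m}^2$. So Lemma~\ref{lem:average} yields
\[
 C_0G(N_J)\ge\norm F_{\mathrm m}\ge(1+\eta)^{J/2}.
\]
As $J$ is arbitrary and $G$ is nondecreasing, the theorem follows.
\end{proof}

\begin{remark}[Finite images]
If the image is cropped to $[-n,n]^2$ before and after each rotation, the resulting products converge strongly to the uncropped ones as $n\to\infty$. So each of our lower bounds is approached on sufficiently large finite images. We do not estimate the size that is needed.
\end{remark}

\subsection{Growth rates}

If aliasing is stronger than damping, one scale is enough and the gain can be repeated indefinitely.

\begin{theorem}\label{thm:exp}
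If $r>p\ge2$, and in particular if $\varphi$ is interpolating and $p\ge3$ is odd, then $G(N)\ge\lambda^N$ for some $\lambda>1$ and all $N$.
\end{theorem}
\begin{proof}
Again we may assume \eqref{eq:damping}. By Lemma~\ref{lem:average} it suffices to find an average whose powers grow exponentially on trigonometric polynomials. If $p$ is even, take $h=0$ and $z=\bar\sigma/(2\abs\sigma)$. Then $T_{0,z}$ multiplies $e_t$ by $1+\abs\sigma t^p+\bigO(\abs t^{p+1})$, and we are done.

Let $p\ge3$ be odd. We couple the frequencies $h$ and $-h$, and use dispersion to detune all other harmonics. For a large $\beta$ and then a small $h$, let
\[
 T=\tfrac12\tau_y\,(T_{0,z_0}+T_{2h,z_1}),\quad z_0=\frac{i\beta h^{r-p}}\sigma,\quad z_1=-\frac{4\nu h^{r-p}}\sigma,\quad y=-\frac{\beta h^{r-1}}{2\pi}\,\omega.
\]
This is a bounded operator on the Hilbert space with orthonormal basis $f_j=e_{jh}$, $j$ odd, and $\tau_yf_j=\exp(-i\beta h^rj)f_j$. Write $h^{-r}(T-\Id)=\Lambda+V$, where $\Lambda f_j=\Lambda_jf_j$ and $Vf_j$ is a combination of $f_{j-2}$ and $f_{j+2}$. For fixed $j$ and $h\to0$, \eqref{eq:local} gives
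\begin{equation}\label{eq:limit}
 \Lambda_j\to-\nu j^r+i\beta(j^p-j),\qquad Vf_j\to2\nu j^p(f_{j-2}-f_{j+2}),
\end{equation}
in the sense of coefficients. With $n_j=\min\{\abs j,1/h\}$, \eqref{eq:global} gives for all $j$ and $\operatorname{Re}\lambda\ge0$
\begin{equation}\label{eq:tail}
 \norm{Vf_j}\le Cn_j^p,\qquad\abs{\lambda-\Lambda_j}\ge h^{-r}\bigl(1-\abs{1+h^r\Lambda_j}\bigr)\ge cn_j^r-C\beta n_j^p.
\end{equation}
On the disk $\abs{\lambda-\nu}\le\nu/2$ we compare
\[
 Y(\lambda)=V(\lambda-\Lambda)^{-1}\qquad\text{and}\qquad Y_0(\lambda)=\frac{2\nu}{\lambda+\nu}V_0,
\]
where $V_0f_{\pm1}=f_{\mp1}-f_{\pm3}$ and $V_0f_j=0$ otherwise. Let $C_2$ be a large constant. There are three kinds of columns, and each estimate is uniform on the disk.
\begin{itemize}
\item For $\abs j\ge C_2\beta$ and $1/h\ge C_2\beta$, \eqref{eq:tail} and $r\ge p+1$ give $\norm{Yf_j}\le C/\beta$.
\item For the finitely many $j$ with $3\le\abs j<C_2\beta$ we have $\abs{j^p-j}\ge\frac89\abs j^p$. So \eqref{eq:limit} gives $\norm{Yf_j}\le C/\beta$ for small $h$.
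\item For $j=\pm1$, \eqref{eq:limit} gives $\norm{(Y-Y_0)f_j}\to0$.
\end{itemize}
The same estimates show that $\abs{\lambda-\Lambda_j}$ is bounded below, so $Y$ is holomorphic near the disk. Since $Y-Y_0$ has only two nonzero diagonals, $\norm{Y-Y_0}\le C/\beta$ on the disk once $h$ is small.

The spectrum of $V_0$ is $\{0,1,-1\}$. Hence $\Id-Y_0$ is singular at the center $\lambda=\nu$, while its inverse is bounded by a constant $C_3$ on the boundary circle. Take $\beta$ so large that $\norm{Y-Y_0}<1/(2C_3)$. If $\Id-Y$ were invertible on the whole disk, its inverse would be bounded by $2C_3$ on the boundary, and by the maximum principle at the center. Then $\Id-Y_0(\nu)$ would be invertible, a contradiction. So $\lambda-\Lambda-V=(\Id-Y(\lambda))(\lambda-\Lambda)$ is not invertible for some $\lambda$ in the disk, and $T$ has spectral radius at least $1+\nu h^r/2$.
\end{proof}

Positivity, in space or in frequency, excludes exponential growth.

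\begin{theorem}\label{thm:upper}
Suppose that $\varphi\ge0$, or that $\varphi$ is continuous and interpolating with $\hphi\ge0$. Then $G(N)\le CN$ for $N\geq1$, and every product of the maps $A_\alpha$ has spectral radius exactly one.
\end{theorem}
\begin{proof}
Let $B$ be a product of $N\geq1$ factors and $R$ the product of their rotations. We claim that the rows of $B$ have $\ell^2$ norm at most $1$. If $\varphi\ge0$, they are probability vectors. In the other case, the continuous function $Z(\cdot,\xi)$ has nonnegative Fourier coefficients. By Fej\'er's theorem they sum to $Z(0,\xi)=1$. So, as functions on $\ZZ^2$,
\[
 A_\alpha e_\xi=\sum_m\hphi(\xi+m)\,e_{R_\alpha^{-1}(\xi+m)}
\]
is a convex combination of characters. By induction $\abs{Be_\xi}\le1$ for all $\xi$, and the claim follows from Parseval's identity.

By \eqref{eq:decay} and the triangle inequality, the matrix $\abs{B(n,k)}\exp(\mu\abs{Rn-k})$ has row and column sums at most $M^N$. Put $L=N\mu^{-1}\log M$. By the Schur test, the part of $B$ with $\abs{Rn-k}>L$ has norm at most $1$. For the remaining part $B'$, the claim and the Cauchy--Schwarz inequality give
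\[
 \norm{B'f}^2\le\sum_n\ \sum_{\abs{Rn-k}\le L}\abs{f(k)}^2\le(2L+1)^2\norm f^2.
\]
Thus $\norm B\le CN$, and the spectral radius is at most one. Every power of $B$ preserves constants, so testing it on indicators of large disks shows that its norm is at least one.
\end{proof}

The linear bound is attained. The same example has $r=2$ and $p=1$, so the condition $p\ge2$ in Theorem~\ref{thm:exp} is needed.

\begin{theorem}\label{thm:nn}
If $\varphi$ is the indicator of $[-\frac12,\frac12)^2$, then $G(N)\ge cN$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:damping}, Proposition~\ref{prop:beat} applies. Each $P_\Gamma$ is composition with rounding to the grid. Thus $T_{h,z}$ is the transition operator of a Markov chain on $\RR^2$ with steps of length at most $10$.

In the proof of the proposition take $a=(1,0)$. Then $\nabla\hphi(a)=-a$, so we may take $\omega=R_1a$, and $\nabla S_h(0)=\sigma_h\omega$ with $\sigma_h\to\sigma$ as $h\to0$. Differentiating \eqref{eq:beat} at $\xi=0$ shows that the mean step from $x$ is
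\[
 \pi^{-1}\operatorname{Im}\bigl(z\sigma_h\,e(h\,\omega\cdot x)\bigr)\,\omega.
\]
Let $h=1/(4L)$ with a large integer $L$, choose $z$ with $z\sigma_h=-\abs\sigma/4$, and average $T_{h,z}$ with its copy rotated by $90^\circ$. In the coordinates given by $\omega$ and $\omega^\perp$, the resulting chain $X_n$ has drift
\[
 v(x)=-c_0\Bigl(\sin\frac{\pi x_1}{2L},\ \sin\frac{\pi x_2}{2L}\Bigr),\qquad c_0=\frac{\abs\sigma}{8\pi}.
\]
Start it at $\abs x\le L$. The recursion $y_{n+1}=y_n+v(y_n)$, $y_0=x$, satisfies $\abs{y_{n+1}}\le(1-c_0/L)\abs{y_n}$. So $\abs{y_{kL}}\le L/4$ for a fixed integer $k$. Since $v$ is $(C/L)$-Lipschitz, Gronwall's inequality bounds $\abs{X_{kL}-y_{kL}}$ by a constant times the largest modulus of the martingale part of $X$ up to time $kL$. This martingale has variance $\bigO(L)$. By Doob's inequality, $\abs{X_{kL}}\le L/2$ with probability at least $1-C/L$.

Run these chains one after another for $L=2^J,2^{J-1},\dots,2^{J_0}$, where the constant $J_0$ is so large that the failure probabilities sum to at most $1/2$. This is an average $T$ with at most $C2^J$ steps. If $F$ is the indicator of the disk of radius $2^{J_0}$, then $TF\ge1/2$ on the disk of radius $2^J$. Lemma~\ref{lem:average} completes the proof.
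\end{proof}

\subsection{A single angle}

So far the angle was allowed to change from step to step. For the common kernels of odd order, one angle already gives unbounded growth.

\begin{theorem}\label{thm:single}
Let $\varphi(x)=\phi(x_1)\phi(x_2)$ be continuous, even and interpolating, with odd $p\ge3$. Suppose that $\hat\phi$ has no zero in $(-1,1)$ and a zero of exact order $p$ at $1$. Then $\sup_N\norm{A_\alpha^N}=\infty$ for all $\alpha$ in a dense $G_\delta$ subset of $\RR$.
\end{theorem}
\begin{proof}
Identify $\RR^2$ with $\CC$. Let $n$ be odd, let $w_0$ be a primitive root of unity of order $3n$, and let $w=\exp(i\alpha)=w_0\exp(i\delta)$ be transcendental. We show that
\[
 H_\alpha\coloneqq C_0\sup_{N\ge0}\norm{A_\alpha^N}\to\infty\qquad\text{as }\delta\downarrow0\text{ through such values}.
\]
This suffices. The map $\alpha\mapsto A_\alpha$ is strongly continuous, so the sets $\{\alpha:H_\alpha>k\}$ are open. They are dense because the points $w_0$ are dense on the circle, and Baire's theorem applies.

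\emph{Step 1: a resonance of three grids.} Take a block of $3n$ grids with rotations $w^j$, $0\le j<3n$. Give the offsets the density $1+2\operatorname{Re}(z\,e(a\cdot(s_0+s_n+s_{2n})))$, where $a=(1,0)$. By \eqref{eq:K}, the average $T_z$ has the form \eqref{eq:beat} with shift $q=1+w^n+w^{2n}$ and
\[
 D(\xi)=\prod_j\hphi(w^{-j}\xi),\qquad S(\xi)=\prod_j\hphi\bigl(w^{-j}(\xi+\zeta_j)\bigr).
\]
Here $\zeta_j=1$ for $j<n$, $\zeta_j=1+w^n$ for $n\le j<2n$, and $\zeta_j=q$ for $j\geq2n$. Since $\hphi$ is even, Lemma~\ref{lem:orders} gives $D(\xi)=1+\bigO(\abs\xi^{p+1})$.

At $\xi=0$ and $\delta=0$, the argument in $S$ is $a$ for $j=0$ and $0$ for $j\ge2n$. The other arguments are of the form $\pm w_0^k$ with $0<\abs k\le n$. As $3n$ is odd, they lie on the unit circle but not on the axes, so they are not zeros of $\hphi$. Hence, for bounded $\xi$,
\[
 S(\delta\xi)=\delta^p\bigl(\sigma'\xi_1^p+\bigO(\delta)\bigr),\qquad\sigma'\in\RR\setminus\{0\}.
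\]
Moreover $q=\delta v+\bigO(\delta^2)$, where $v=in(w_0^n+2w_0^{2n})$ has first coordinate $v_1=\pm\sqrt3\,n/2\ne0$.

Put $z=-\sigma'/(2\abs{\sigma'})$ and rescale space so that the frequency $\delta\xi$ becomes $\xi$. This does not change $L^2$ operator norms. If $\hat u$ is continuous and compactly supported, then in $L^2$
\begin{equation}\label{eq:X}
 T_zu=u+\delta^pXu+o(\delta^p),\qquad T_0u=u+\bigO(\delta^{p+1}),
\end{equation}
uniformly over all rotated copies of $u$, where $Xe_\xi=\frac12\abs{\sigma'}\xi_1^p(e_{\xi-v}-e_{\xi+v})$.

\emph{Step 2: an approximate eigenfunction.} Let $\xi^j=(j+\frac12)v$ and $\kappa_j=\frac12\abs{\sigma'}((j+\frac12)v_1)^p$ for $j\in\ZZ$. For the formal sum $u=\sum_j\kappa_j^{-1}y_je_{\xi^j}$, the equation $Xu=u$ reads
\[
 y_{j+1}-y_{j-1}=y_j/\kappa_j.
\]
All solutions are bounded, because $\sum_j\abs{\kappa_j}^{-1}<\infty$. Multiply a nonzero solution by $(1-\abs j/J)_+$. The residual has $\bigO(J)$ entries of size $\bigO(1/J)$, so its $\ell^2$ norm tends to zero as $J\to\infty$, while $\norm u_{\mathrm m}$ stays bounded below. Now replace each of the finitely many frequencies by the same narrow bump. For any $\varepsilon>0$ we get a function $u$ as in \eqref{eq:X} with $\norm u_2=1$ and $\norm{Xu-u}_2<\varepsilon$. By continuity, this inequality persists if $X$ is conjugated by a rotation of angle at most some $\beta_0>0$.

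\emph{Step 3: iteration.} The rotations in the $\ell$-th consecutive block differ from those in block $0$ by the angle $3n\ell\delta$. Call the block active if this angle is within $\beta_0$ of $2\pi\ZZ$. For an active block let $T^{(\ell)}$ be the rotated copy of $T_z$ and $\lambda_\ell=1+\delta^p$. Otherwise let $T^{(\ell)}$ be the rotated copy of $T_0$ and $\lambda_\ell=1$. For small $\delta$, the norm $\norm{(T^{(\ell)}-\lambda_\ell)u}_2$ is at most $2\varepsilon\delta^p$ in the first case and $\bigO(\delta^{p+1})$ in the second.

Fix $t>0$ and let $L$ be the index of the $\lceil t\delta^{-p}\rceil$-th active block. A fixed proportion of the blocks is active, so $L=\bigO(\delta^{-p})$. Also $\lambda\coloneqq\lambda_0\cdots\lambda_L\to\exp(t)$. By Lemma~\ref{lem:average}, every product of consecutive $T^{(\ell)}$ has norm at most $H_\alpha$. The identity
\[
 T^{(L)}\cdots T^{(0)}u-\lambda u=\sum_{\ell=0}^L\lambda_0\cdots\lambda_{\ell-1}\,T^{(L)}\cdots T^{(\ell+1)}\bigl(T^{(\ell)}-\lambda_\ell\bigr)u
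\]
therefore gives $\lambda\le H_\alpha+H_\alpha\lambda\,(2\varepsilon t+o(1))$. Thus $\liminf_{\delta\downarrow0}H_\alpha\ge(\exp(-t)+2\varepsilon t)^{-1}$. Let $\varepsilon\to0$ and then $t\to\infty$.
\end{proof}

\subsection{Stable kernels}

Stability becomes possible as soon as damping is stronger than aliasing. It costs the interpolation property, but it does not limit the order of accuracy.

\begin{theorem}\label{thm:stable}
Let $r\ge2$ be even, $p>r$ and $\varepsilon>0$. There is a smooth, compactly supported kernel with damping order $r$ and aliasing order $p$ that reproduces all polynomials of degree less than $r$ and satisfies $G(N)\le1+\varepsilon$ for all $N$.
\end{theorem}
\begin{proof}
Let $\chi\in C_c^\infty$ be an even probability density with $\hat\chi>0$, for example a normalized product of a Gaussian and the autocorrelation of a bump. Put $g(\xi)=\hat\chi(\xi)\sinc^p(\xi_1)\sinc^p(\xi_2)$. After widening $\chi$ we have $g>-1/r$. Define $\varphi_0\in C_c^\infty$ by
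\[
 \hphi_0=1-(1-g)^{r/2}.
\]
Then $\hphi_0=1+\bigO(\abs\xi^r)$ and $\abs{\hphi_0(\xi)}\le\exp(-c[\xi]^r)$. At nonzero integer points $\hphi_0$ vanishes to order at least $p$, with equality on the axes. For a large integer $L$ let $\varphi=L^{-2}\varphi_0(\cdot/L)$. This kernel has the stated orders, and it reproduces the stated polynomials by Poisson summation. Constants below do not depend on $L$.

Rescale space by $1/L$, and use the norm $L^{-1}\norm f$ on sequences. For a grid with rotation $R$ and offset $0$, and for $F\in C_c^\infty$, Poisson summation gives
\[
 \widehat{PF}(\xi)=\hphi_0(R^{-1}\xi)\sum_m\hat F(\xi+LRm).
\]
Write $P=Q+E$, where $Q$ is the term $m=0$. Let $\abs F_p=\norm{\abs\xi^p\hat F}_2$ and $\norm F_{H^p}=\norm{(1+\abs\xi)^p\hat F}_2$. For $m\ne0$ we have
\[
 (1+\abs{\xi+Lm})^p\,\abs{\hphi_0(\xi+Lm)}\le C(L\abs m)^{-p}\abs\xi^p.
\]
For $\abs\xi\ge L\abs m/2$ this holds because the left side is bounded. Otherwise it follows from Taylor's theorem at $Lm$ and the rapid decay of the derivatives of $\hphi_0$. Since $p\ge3$, we may sum over $m$. This gives the first of the estimates
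\[
 \norm{EF}_{H^p}\le CL^{-p}\abs F_p,\qquad\abs{Q_n\cdots Q_1F}_p\le C(1+n)^{-p/r}\norm F_{H^p}.
\]
The second holds for any $n$ rotations, as $[\xi]^p\exp(-cn[\xi]^r)\le C(1+n)^{-p/r}$.

Let $F_0$ be the reconstruction of a finitely supported sequence of norm one. Its Fourier transform is $\hphi_0$ times an $L\ZZ^2$-periodic function whose $L^2$ norm on a cell is one. So $\norm{F_0}_2\le1+CL^{-p}$ and $\norm{F_0}_{H^p}\le C$. For $F_n=P_n\cdots P_1F_0$ we have
\[
 F_n=Q_n\cdots Q_1F_0+\sum_{j=1}^nQ_n\cdots Q_{j+1}E_jF_{j-1}.
\]
Because $p>r$, the sequence $(1+n)^{-p/r}$ is summable. Hence $s=\sum_{n=0}^N\abs{F_n}_p$ satisfies $s\le C+CL^{-p}s$. For large $L$ this gives $s\le C$ for all $N$, and then the same formula gives $\norm{F_n}_2\le1+CL^{-p}$. Finally, the norm of the samples of $F_n$ is the $L^2$ norm of $\sum_m\hat F_n(\cdot+LRm)$ on the cell centered at $0$. It is at most $\norm{F_n}_2+CL^{-p}\abs{F_n}_p$. Thus $G\le1+CL^{-p}$.
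\end{proof}

\section{Examples}

The standard kernels are tensor products $\varphi(x)=\phi(x_1)\phi(x_2)$. Table~\ref{tab} lists the results for them.

\subsection{Splines}

For the cardinal spline of degree $n$, as used in \texttt{scipy.ndimage.rotate},
\[
 \hat\phi(\xi)=\frac{\sinc^{n+1}(\xi)}{\sum_k\beta_n(k)e(k\xi)},
\]
where $\beta_n$ is the centered B-spline and the denominator is positive~\cite{Sch}. So $p=n+1$. For odd $n$ we have $\hphi\ge0$, and Theorems~\ref{thm:poly} and~\ref{thm:upper} apply. In particular, $A_{-\alpha}A_\alpha$ has spectral radius exactly one for every $\alpha$. This is the infinite-grid counterpart of the values found by power iteration in \cite[Table~1]{BLSW}. For even $n\ge2$, Theorems~\ref{thm:exp} and~\ref{thm:single} apply.

\subsection{Cubic convolution}

Keys' kernel~\cite{Keys} with parameter $-1/2$, also called the Catmull--Rom or bicubic kernel, has
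\[
 \hat\phi(\xi)=\sinc^3(\xi)\,\bigl(3\sinc\xi-2\cos\pi\xi\bigr).
\]
The last factor is positive on $[-1,1]$. So $p=3$, and Theorems~\ref{thm:exp} and~\ref{thm:single} apply. A von Neumann analysis does not detect this. For a translation by $t\in[0,1]$ along an axis, the squared amplification factor is $1-\frac34y^2-\frac14y^3\le1$, where $y=4t(1-t)\sin^2\pi\xi$.

\begin{table}[htb]
\centering
\begin{tabular}{lcl}
\toprule
kernel & $p$ & growth of $G(N)$\\\midrule
nearest neighbor & $1$ & between $cN$ and $CN$\\
linear, cubic, quintic spline & $2,4,6$ & between $cN^\gamma$ and $CN$\\
quadratic, quartic spline & $3,5$ & exponential\\
Keys' cubic convolution & $3$ & exponential\\
\bottomrule
\end{tabular}
\caption{Largest norm of a product of at most $N$ discretized rotations.}
\label{tab}
\end{table}

\section{Conclusion and outlook}

The excess norm observed in~\cite{BLSW} cannot be removed by a better local interpolation kernel or by an equivalent norm. Interpolation ties damping to aliasing, so aliasing can always keep up at low frequencies. For odd orders $p\ge3$ it dominates, and the growth is exponential. Kernels that damp slightly more can be stable at any order of accuracy.

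These are worst-case statements. We have not estimated $\gamma$ or the exponential rates, and the values given by our proofs are presumably far too small to be seen after a few rotations of an ordinary image. The true exponent for splines of odd degree remains open, as does the behavior for random angles. For a single angle, we do not know whether $A_\alpha$ is power bounded for cubic splines, or whether its spectral radius can exceed one for Keys' kernel.

\appendix
\section{Appendix}

All circles below are centered at the origin. Part (i) is the argument from the Steinhaus problem mentioned in the introduction.

\begin{lemma}\label{lem:circles}
Let $\varphi$ satisfy Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] There is $b\in\ZZ^2\setminus\{0\}$ such that $\hphi$ has finitely many zeros on the circle of radius $\abs b$.
\item[(ii)] If $\hphi(\cdot+m)$ vanishes on a circle of positive radius for all $m\in\ZZ^2\setminus\{0\}$, then so does $\hphi$.
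\end{itemize}
\end{lemma}
\begin{proof}
The functions $\hphi$ and $\hat\psi$ have the same real zeros, so we work with $\psi$.

(i) The function $t\mapsto\hat\psi(t,0)$ is entire of exponential type and nonzero at $0$. By Jensen's formula it has $\bigO(L)$ zeros in $[0,L]$. By Landau's theorem on sums of two squares~\cite{Lan}, the number of distinct values $\abs b\le L$ is of order $L^2/\sqrt{\log L}$. So $\hat\psi(\abs b,0)\ne0$ for some $b\ne0$. A nonzero analytic function on a circle has finitely many zeros.

(ii) Let $\rho$ be the radius. Comparing Fourier coefficients in $t$ gives
\[
 \sum_k\psi(t-k)\,e(\xi\cdot(k-t))=\hat\psi(\xi)
\]
for each $\abs\xi=\rho$ and almost every $t$. By continuity in $\xi$, for almost every $t$ this holds on the whole circle. Take two such points $t,t'$ with $t-t'\notin\ZZ^2$. We get two finite exponential sums with disjoint sets of frequencies that agree on the circle. It remains to show that the functions $\xi\mapsto e(\xi\cdot y)$ are linearly independent there, since then both sums vanish.

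In complex notation, for $\xi=\rho w$ with $\abs w=1$, we have $e(\xi\cdot y)=\exp(\pi i\rho(w\bar y+y/w))$. A finite linear relation extends to all $w\in\CC\setminus\{0\}$. Let $w\to\infty$ along a ray on which the numbers $\operatorname{Re}(iw\bar y)$ are distinct. Then one term dominates all others, so the relation is trivial.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Beck} J.~Beck. On a lattice point problem of H.~Steinhaus. \emph{Studia Sci. Math. Hungar.} 24:263--268, 1989.
\bibitem{dB} C.~de Boor. On the cardinal spline interpolant to $e^{iut}$. \emph{SIAM J. Math. Anal.} 7:930--941, 1976.
\bibitem{BLSW} J.~Bresch, D.~A. Lorenz, F.~Schneppe and M.~Winkler. Matrix-free stochastic calculation of operator norms without using adjoints. arXiv:2410.08297, 2024.
\bibitem{FK} E.~B. Fabes and C.~E. Kenig. Examples of singular parabolic measures and singular transition probability densities. \emph{Duke Math. J.} 48:845--856, 1981.
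\bibitem{F} R.~Ferretti. Equivalence of semi-Lagrangian and Lagrange--Galerkin schemes under constant advection speed. \emph{J. Comput. Math.} 28:461--473, 2010.
\bibitem{FM} R.~Ferretti and M.~Mehrenberger. Stability of semi-Lagrangian schemes of arbitrary odd degree under constant and variable advection speed. \emph{Math. Comp.} 89:1783--1805, 2020.
\bibitem{Gui} P.-A. Guih\'eneuf. Discretizations of isometries. arXiv:1510.00722, 2015.
\bibitem{Keys} R.~G. Keys. Cubic convolution interpolation for digital image processing. \emph{IEEE Trans. Acoust. Speech Signal Process.} 29:1153--1160, 1981.
\bibitem{KW} M.~N. Kolountzakis and T.~Wolff. On the Steinhaus tiling problem. \emph{Mathematika} 46:253--280, 1999.
\bibitem{Lan} E.~Landau. \"Uber die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate. \emph{Arch. Math. Phys.} 13:305--312, 1908.
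\bibitem{RS} G.-C. Rota and G.~Strang. A note on the joint spectral radius. \emph{Indag. Math.} 22:379--381, 1960.
\bibitem{Sch} I.~J. Schoenberg. \emph{Cardinal Spline Interpolation}. SIAM, 1973.
\bibitem{TBU} P.~Th\'evenaz, T.~Blu and M.~Unser. Interpolation revisited. \emph{IEEE Trans. Med. Imaging} 19:739--758, 2000.
\bibitem{UTY} M.~Unser, P.~Th\'evenaz and L.~Yaroslavsky. Convolution-based interpolation for fast, high-quality rotation of images. \emph{IEEE Trans. Image Process.} 4:1371--1381, 1995.
\bibitem{V} I.~G. Vladimirov. Quantized linear systems on integer lattices: a frequency-based approach. arXiv:1501.04237, 2015.
\end{thebibliography}

\end{document}
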